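\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}

\title{The Limits of Linear Convergence for a Primal-Dual Algorithm\\ with Infimal Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

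\begin{abstract}
Simi and Tam proved linear convergence of a primal-dual algorithm for convex problems with infimal convolutions and asked for tight rates. We study this algorithm on every class of problems defined by a strong convexity and a smoothness constant for each function, together with singular value bounds for the linear operator. We determine $1-r^2$, where $r$ is the worst-case Lipschitz constant of one iteration, to within a factor of $12$, uniformly in the constants, the relaxation parameter and the number of functions. We then characterize the classes on which convergence is linear as those for which an explicit condition number $\kappa$ is finite. Every other class contains a counterexample of total dimension at most three. Finally, in infinite dimensions, no deterministic proximal method has a worst-case rate better than $1-4/\sqrt{\kappa}$ per round of evaluations, even if it knows the linear operator completely. This order is attained with an absolute constant by a weighted Douglas--Rachford method and, for a fixed number of functions, by the algorithm of Simi and Tam after rescaling.
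\end{abstract}

\section{Introduction}
Let $\HH_1$ and $\HH_2$ be real Hilbert spaces, let $C\colon\HH_1\to\HH_2$ be bounded and linear, and let $n\geq2$. Given proper, lower semicontinuous (lsc), convex functions $f_2,\dots,f_n$ on $\HH_1$ and $g_2,\dots,g_n$ on $\HH_2$, we study the problem
\begin{equation}\label{primal}
\min_{u\in\HH_1}\ \sum_{i=2}^nf_i(u)+(g_2\Box\cdots\Box g_n)(Cu),
\end{equation}
where $\Box$ is the infimal convolution. With the conjugates $h_i:=g_i^*$, the associated primal-dual inclusion is
\begin{equation}\label{inclusion}
\text{find }x=(u,v)\in\HH:=\HH_1\times\HH_2\text{ such that }0\in\sum_{i=1}^nA_i(x),
\end{equation}
where $A_1(u,v):=(C^*v,-Cu)$ and $A_i(u,v):=\partial f_i(u)\times\partial h_i(v)$ for $i\geq2$. By a \emph{solution} we always mean a solution $(u,v)$ of \eqref{inclusion}. Its first component then solves \eqref{primal}.

Simi and Tam \cite[Algorithm~1]{ST} solve \eqref{inclusion} using the resolvent splitting of Malitsky and Tam \cite{MT}. Given $\gamma\in(0,1)$, their algorithm is the iteration $\z^{k+1}=T(\z^k)$ on $\HH^{n-1}$, where
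\begin{equation}\label{T}
T(\z):=\z+\gamma\begin{pmatrix}x_2-x_1\\ \vdots\\ x_n-x_{n-1}\end{pmatrix},\qquad
\left\{\begin{aligned}
x_1&=J_{A_1}(z_1),\\
x_i&=J_{A_i}(z_i+x_{i-1}-z_{i-1})\quad(2\leq i\leq n-1),\\
x_n&=J_{A_n}(x_1+x_{n-1}-z_{n-1}),
\end{aligned}\right.
\end{equation}
and $J_A:=(\Id+A)^{-1}$. The points $\x^k=(x_1^k,\dots,x_n^k)$ computed from $\z^k$ form the \emph{shadow sequence}. They prove that $T$ is a contraction in the following setting.

\begin{example}[{\cite[Assumption~4.1]{ST}}]\label{ex:ST}
For $2\leq i\leq n-1$, the function $f_i$ has an $\alpha$-Lipschitz gradient and $g_i$ is $\tau$-strongly convex. The function $f_n$ is $\sigma$-strongly convex and $g_n$ has a $\beta$-Lipschitz gradient. Here $\alpha,\beta,\sigma,\tau>0$.
\end{example}

Finding tight rates for \eqref{T} is posed as a problem in \cite[Section~6]{ST}. It is also natural to ask which hypotheses of Example~\ref{ex:ST} are needed, and whether another algorithm could do without them.

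Most of what is known concerns two or three terms. For $n=2$, \eqref{T} is a relaxed primal-dual Douglas--Rachford method \cite{OV}, whose linear convergence for strongly convex $f_2$ and $h_2$ was studied in \cite{MV}. Exact contraction factors of the Douglas--Rachford method on several operator classes are given in \cite{Gis,RTBG}. Rank conditions on $C$ are known to substitute for strong convexity in other algorithms \cite{DY,KGR,DBGLD}, and for $n=2$ the condition found below reduces to sufficient conditions from that literature. Recent accelerated methods for three terms appear in \cite{CSR,SCR}. For sums of many operators, strong monotonicity together with cocoercivity of all but one operator gives linear convergence of projective splitting \cite{JE}. Lower bounds for bilinear saddle point problems are proved in \cite{ZHZ} for the strongly convex case and in \cite{KB} for the smooth case. These bounds concern methods that access $C$ through products with vectors, so they do not cover \eqref{T}, which inverts $\Id+C^*C$.

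We treat all $n\geq2$ and allow each function its own strong convexity and smoothness constants, either of which may be absent. For every resulting class of problems (Assumption~\ref{ass}) we prove the following.
\begin{enumerate}[(a)]
\item The worst-case Lipschitz constant $r$ of $T$ satisfies $\gamma\Lambda/6\leq1-r^2\leq2\gamma\Lambda$, where $\Lambda$ is the least eigenvalue among four explicit finite-dimensional eigenvalue problems (Theorem~\ref{thm:rate}). For Example~\ref{ex:ST}, this answers the question of Simi and Tam for the contraction factor, up to absolute constants (Corollary~\ref{cor:ST}).
\item The algorithm converges linearly throughout the class if and only if a condition number $\kappa$ is finite (Theorem~\ref{thm:class}). This means that the constants force both the primal and the dual objective to be strongly convex and to have at most one nonsmooth term.
\item If $\kappa<\infty$, the best worst-case rate per round of a deterministic proximal method, over spaces of arbitrary dimension, lies between $1-4/\sqrt\kappa$ and $1-1/(306\sqrt\kappa)$. If $\kappa=\infty$, no such method converges linearly throughout the class (Theorem~\ref{thm:opt}).
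\end{enumerate}

Section~\ref{s:prel} fixes the problem classes and collects some tools. Statements (a), (b) and (c) are proved in Sections~\ref{s:rate}, \ref{s:class} and \ref{s:opt}, respectively. Section~\ref{s:image} revisits the denoising model of \cite{ST}, and Section~\ref{s:conc} lists some remaining questions.

\section{Preliminaries}\label{s:prel}
We use the conventions $1/0=\infty$ and $1/\infty=0$. A sequence $(x^k)$ converges \emph{$R$-linearly} to $x$ if $\limsup_k\|x^k-x\|^{1/k}<1$. For $0\leq\mu\leq L\leq\infty$ with $\mu<\infty$ and $L>0$, let $\mathcal F_{\mu,L}$ consist of the proper lsc functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$, $f$ is differentiable with $L$-Lipschitz gradient. We call a function \emph{smooth} if it has a Lipschitz gradient.

\begin{proposition}\label{prop:F}
Let $f\in\mathcal F_{\mu,L}$. Then $f^*\in\mathcal F_{1/L,1/\mu}$ and, for all $a\in\partial f(u)$ and $\bar a\in\partial f(\bar u)$,
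$$2\langle u-\bar u,a-\bar a\rangle\geq\mu\|u-\bar u\|^2+\|a-\bar a\|^2/L.$$
\end{proposition}
\begin{proof}
The first claim and the $1/L$-cocoercivity of $\partial f$ follow from \cite[Theorem~18.15]{BC}. Adding the cocoercivity and strong monotonicity inequalities gives the second.
\end{proof}

\begin{assumption}\label{ass}
Constants $\mu_i,L_i,\nu_i,K_i$ $(2\leq i\leq n)$, $c\in(0,\infty)$ and $c_\rP,c_\rD\in[0,c]$ are fixed, with $c_\rP=c_\rD$ if both are positive. The class $\CC$ consists of all problems \eqref{inclusion}, on arbitrary real Hilbert spaces, such that
\begin{enumerate}[(i)]
\item $f_i\in\mathcal F_{\mu_i,L_i}$ and $h_i\in\mathcal F_{\nu_i,K_i}$ for $2\leq i\leq n$;
\item $\|C\|\leq c$, and $\|Cu\|\geq c_\rP\|u\|$ and $\|C^*v\|\geq c_\rD\|v\|$ for all $u$ and $v$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. The restriction on $c_\rP$ and $c_\rD$ loses nothing: if both are positive, then $C$ is invertible and both can be replaced by their maximum.

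Let $\mu,L,\nu,K$ be the sums of $\mu_i,L_i,\nu_i,K_i$ over $2\leq i\leq n$, and set $L_1:=c^2/\nu$ and $K_1:=c^2/\mu$. Define
\begin{equation}\label{kappa}
\begin{gathered}
\mu_\rP:=\mu+\frac{c_\rP^2}{K},\qquad L_\rP:=\min_{j}\sum_{i\neq j}L_i,\qquad
\mu_\rD:=\nu+\frac{c_\rD^2}{L},\qquad L_\rD:=\min_{j}\sum_{i\neq j}K_i,\\
\kappa:=\max\left\{1,\frac{L_\rP}{\mu_\rP},\frac{L_\rD}{\mu_\rD}\right\}\in[1,\infty],
\end{gathered}
\end{equation}
where $i$ and $j$ range over $\{1,\dots,n\}$. Thus $L_1$ is the smoothness constant guaranteed for the last term of \eqref{primal}, $L_\rP$ is the sum of the smoothness constants of the $n$ terms with the largest omitted, and $\mu_\rP$ is the strong convexity constant guaranteed for the whole objective. The numbers $K_1,L_\rD,\mu_\rD$ play the same roles for the dual problem. Note that $0<L_\rP\leq L$ and $0<L_\rD\leq K$.

The substitution $(u,v,f_i,h_i,C)\mapsto(v,u,h_i,f_i,-C^*)$ preserves \eqref{inclusion} and \eqref{T}, and exchanges the primal and dual constants. We refer to it as \emph{symmetry}.

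\begin{proposition}\label{prop:MT}
The operator $T$ is nonexpansive. If $\z\in\Fix T$, then $x_1=\dots=x_n$ is a solution, and every solution arises in this way. If a solution exists, then $(\z^k)$ converges weakly to a fixed point of $T$.
\end{proposition}
\begin{proof}
This is contained in \cite[Section~4]{MT}.
\end{proof}

For $\z\in\HH^{n-1}$, let $y_i=(a_i,b_i)\in A_i(x_i)$ be the argument of the $i$th resolvent in \eqref{T} minus $x_i=(u_i,v_i)$. Telescoping gives
\begin{equation}\label{relations}
s_i:=y_1+\dots+y_i,\qquad z_i=x_i+s_i\quad(1\leq i\leq n-1),\qquad s_n=x_1-x_n.
\end{equation}
For a tuple $\x=(x_1,\dots,x_n)$ in any Hilbert space, write
$$N(\x):=(1-\gamma)\sum_{i=1}^{n-1}\|x_{i+1}-x_i\|^2+\|x_1-x_n\|^2.$$
The next lemma is the computation behind \cite[Lemma~4.3]{MT} and \cite[Lemma~3.2]{ST}, retained as an equality.

\begin{lemma}\label{lem:id}
Suppose vectors $x_i,y_i,s_i,z_i$ in a Hilbert space satisfy \eqref{relations}, and let $z_i^+:=z_i+\gamma(x_{i+1}-x_i)$. Then
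\begin{align}
2\sum_{i=1}^{n-1}\langle z_i,x_i-x_{i+1}\rangle&=\sum_{i=1}^{n-1}\|x_{i+1}-x_i\|^2+\|x_1-x_n\|^2+2\sum_{i=1}^n\langle x_i,y_i\rangle,\label{id1}\\
\frac1\gamma\left(\|\z\|^2-\|\z^+\|^2\right)&=N(\x)+2\sum_{i=1}^n\langle x_i,y_i\rangle.\label{id2}
\end{align}
\end{lemma}
\begin{proof}
Summation by parts gives $\sum_{i<n}\langle s_i,x_i-x_{i+1}\rangle=\sum_{i\leq n}\langle x_i,y_i\rangle+\langle x_n,x_n-x_1\rangle$. With $x_{n+1}:=x_1$, we also have $2\sum_{i\leq n}\langle x_i,x_i-x_{i+1}\rangle=\sum_{i\leq n}\|x_{i+1}-x_i\|^2$. Together these give \eqref{id1}, and \eqref{id2} follows by expanding $\|\z^+\|^2$.
\end{proof}

We repeatedly use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{CS}
\Bigl\|\sum_jw_j\Bigr\|^2\leq\Bigl(\sum_jt_j\Bigr)\sum_j\frac{\|w_j\|^2}{t_j}\qquad(t_j>0).
\end{equation}
An upper bound with an infinite coefficient is regarded as void.

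\section{The Contraction Factor of the Primal-Dual Algorithm}\label{s:rate}
Let $r$ be the supremum over $\CC$ of the Lipschitz constant of $T$ in the usual norm of $\HH^{n-1}$. For $\xi,\zeta\in\RR^n$, set
$$Q_\rP(\xi,\zeta):=N(\xi)+\sum_{i=2}^n\mu_i\xi_i^2+\sum_{i=2}^n\frac{(\zeta_i-\zeta_{i-1})^2}{K_i}+2\zeta_n^2,\qquad W(\xi,\zeta):=\sum_{i=1}^{n-1}(\xi_i^2+\zeta_i^2),$$
and
\begin{equation}\label{Lambda}
\Lambda_\rP:=\min\left\{\frac{Q_\rP(\xi,\zeta)}{W(\xi,\zeta)}:\ W(\xi,\zeta)>0,\ c_\rP|\xi_1|\leq|\zeta_1|\leq c|\xi_1|\right\}.
\end{equation}
The minimum is attained because $Q_\rP$ is coercive on $\{W=1\}$. Define $Q_\rD$ and $\Lambda_\rD$ in the same way with $(\nu_i,L_i,c_\rD)$ in place of $(\mu_i,K_i,c_\rP)$, and let $\Lambda:=\min\{\Lambda_\rP,\Lambda_\rD\}$. In $Q_\rP$, the vector $\xi$ stands for the primal iterates and $\zeta$ for the partial sums of the dual subgradients. The operator $C$ links them only at the first index.

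\begin{lemma}\label{lem:upper}
For every problem in $\CC$ and all $\z,\bar\z\in\HH^{n-1}$,
$$\|T(\z)-T(\bar\z)\|^2\leq(1-\gamma\Lambda/6)\|\z-\bar\z\|^2.$$
\end{lemma}
\begin{proof}
In this proof each vector denotes the difference of its values at the two points. These differences satisfy \eqref{relations}. Write $s_i=(s_i',s_i'')\in\HH_1\times\HH_2$. We have $\langle x_1,y_1\rangle=0$ as $A_1$ is skew, and $N(\x)\geq\|s_n\|^2$. Hence \eqref{id2} and Proposition~\ref{prop:F} give
$$\frac3\gamma\left(\|\z\|^2-\|\z^+\|^2\right)\geq N(\x)+2\|s_n\|^2+\sum_{i=2}^n\left(\mu_i\|u_i\|^2+\frac{\|a_i\|^2}{L_i}+\nu_i\|v_i\|^2+\frac{\|b_i\|^2}{K_i}\right).$$
Since $a_i=s_i'-s_{i-1}'$ and $b_i=s_i''-s_{i-1}''$, the reverse triangle inequality shows that the right side is at least
$$Q_\rP\bigl((\|u_i\|)_i,(\|s_i''\|)_i\bigr)+Q_\rD\bigl((\|v_i\|)_i,(\|s_i'\|)_i\bigr).$$
As $s_1''=-Cu_1$ and $s_1'=C^*v_1$, both pairs satisfy the constraint on their first entries. The sum is therefore at least $\Lambda\sum_{i<n}(\|x_i\|^2+\|s_i\|^2)\geq\frac\Lambda2\|\z\|^2$.
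\end{proof}

For the reverse estimate we use a minimizer of \eqref{Lambda} as the starting point of the algorithm on a quadratic problem.

\begin{lemma}\label{lem:lower}
There is a problem in $\CC$ with $\dim\HH\leq3$ for which $T$ is linear and $\|T(\z)\|^2\geq(1-2\gamma\Lambda)\|\z\|^2$ for some $\z\neq0$.
\end{lemma}
\begin{proof}
By symmetry, assume $\Lambda=\Lambda_\rP$. We first show that some minimizer $(\xi,\zeta)$ of \eqref{Lambda} satisfies
\begin{equation}\label{cases}
\text{(A)}\quad\zeta_1=-s\xi_1\text{ with }s\in\{c_\rP,c\},\ s>0,\qquad\text{or}\qquad\text{(B)}\quad c_\rP=0\text{ and }\zeta=0.
\end{equation}
Take any minimizer, and note that $Q_\rP$ and $W$ are each the sum of a form in $\xi$ and a form in $\zeta$. If $\xi_1=0$, then (A) holds with $s=c$. If $\xi_1\neq0$ and $\zeta_1\neq0$, the quotient at $(\xi,t\zeta)$ is a monotone function of $t^2$. We can thus move $|t\zeta_1|$ to an endpoint of $[c_\rP|\xi_1|,c|\xi_1|]$ without increasing it, and choose the sign of $t$ freely. If $\xi_1\neq0$ and $\zeta_1=0$, then $c_\rP=0$ and one of $(\xi,0)$ and $(0,\zeta)$ is also a minimizer. This proves \eqref{cases}.

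Let $f_i:=\frac{\mu_i}2\|\cdot\|^2$ and $h_i:=\frac{K_i}2\|\cdot\|^2$, the latter being the indicator of $\{0\}$ if $K_i=\infty$. In case (A), take $\HH_1=\HH_2=\RR$, $C=s$ and $z_i:=(\xi_i,\zeta_i)$ for $i<n$. This problem lies in $\CC$, and $\|\z\|^2=W(\xi,\zeta)$. Moreover $x_1=(\xi_1,0)$ and $y_1=(0,\zeta_1)$. By \eqref{id2},
$$\frac1\gamma\left(\|\z\|^2-\|T(\z)\|^2\right)=E_u+E_v,\qquad E_u:=N(\mathbf u)+2\sum_{i=2}^n\mu_iu_i^2,\quad E_v:=N(\mathbf v)+2\sum_{i=2}^nv_ib_i.$$

To bound $E_u$, let $e_i:=\xi_i-u_i$ and $\delta:=\xi_1-\xi_n$. Then $e_1=0$, and \eqref{relations} gives $\mu_iu_i=e_i-e_{i-1}$ for $2\leq i<n$ and $\mu_nu_n=e_n-e_{n-1}+\delta$. Consequently,
$$\sum_{i=2}^n(e_i-e_{i-1})^2+e_n^2+2\delta e_n=2\sum_{i=2}^n\mu_iu_ie_i\leq\sum_{i=2}^n\mu_i(\xi_i^2-u_i^2).$$
On the other hand,
$$N(\mathbf u)\leq2(1-\gamma)\sum_{i=2}^n(\xi_i-\xi_{i-1})^2+2\sum_{i=2}^n(e_i-e_{i-1})^2+(\delta+e_n)^2.$$
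Add twice the first inequality to the second. Since $(\delta+e_n)^2-2e_n^2-4\delta e_n=2\delta^2-(\delta+e_n)^2$, we obtain
\begin{equation}\label{Eu}
E_u\leq2N(\xi)+2\sum_{i=2}^n\mu_i\xi_i^2.
\end{equation}

To bound $E_v$, let $G:=\sum_{i<n}\zeta_i(v_i-v_{i+1})$. Applying \eqref{id1} to the second components, with $v_1=0$, gives $E_v\leq2G$ and $\frac12v_n^2+\sum_{i\geq2}v_ib_i\leq G$. Summation by parts and Young's inequality then yield
$$G=\sum_{i=2}^n(\zeta_i-\zeta_{i-1})v_i-\zeta_nv_n\leq\sum_{i=2}^n\left(\frac{(\zeta_i-\zeta_{i-1})^2}{2K_i}+\frac{v_ib_i}2\right)+\zeta_n^2+\frac{v_n^2}4\leq\sum_{i=2}^n\frac{(\zeta_i-\zeta_{i-1})^2}{2K_i}+\zeta_n^2+\frac G2.$$
Here we used that $b_i=K_iv_i$ if $K_i<\infty$ and $v_i=0$ otherwise. Therefore
\begin{equation}\label{Ev}
E_v\leq2\sum_{i=2}^n\frac{(\zeta_i-\zeta_{i-1})^2}{K_i}+4\zeta_n^2.
\end{equation}
Adding \eqref{Eu} and \eqref{Ev} gives $E_u+E_v\leq2Q_\rP(\xi,\zeta)=2\Lambda\|\z\|^2$, as required.

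In case (B), take $\HH_1=\RR^2$, $\HH_2=\RR$, $C(u,u'):=cu'$ and $z_i:=((\xi_i,0),0)$. This problem lies in $\CC$. Only the first coordinates of the $x_i$ and $y_i$ can be nonzero, and the proof of \eqref{Eu} applies to them unchanged.
\end{proof}

Together, the two lemmas determine $1-r^2$ to within a factor of $12$.

\begin{theorem}\label{thm:rate}
Let $n\geq2$ and $\gamma\in(0,1)$, and let $\CC$ be as in Assumption~\ref{ass}. Then
$$\frac{\gamma\Lambda}6\leq1-r^2\leq2\gamma\Lambda.$$
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:upper}, and the second follows from Lemma~\ref{lem:lower}.
\end{proof}

By \eqref{cases}, it suffices to impose $\zeta_1=s\xi_1$ with $s\in\{c_\rP,c\}$ in \eqref{Lambda}. After minimizing over $\xi_n$ and $\zeta_n$, computing $\Lambda$ amounts to four symmetric eigenvalue problems of order $2n-3$. In the setting of \cite{ST} its order has a closed form. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

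\begin{corollary}\label{cor:ST}
Let $n\geq3$ and $\gamma\in(0,1)$, and let $\CC$ consist of the problems in Example~\ref{ex:ST} with $\|C\|\leq c$. Then
\begin{equation}\label{STrate}
\frac{\gamma}{1-r^2}\asymp\frac{n^2}{1-\gamma}+n^2\left(\alpha+\frac1\tau\right)+n(1+c^2)\left(1+\beta+\frac1\sigma\right).
\end{equation}
\end{corollary}
\begin{proof}
The constants in $Q_\rP$ are $(\mu_i,K_i)=(0,1/\tau)$ for $2\leq i<n$ and $(\mu_n,K_n)=(\sigma,\infty)$, and $c_\rP=0$. For $i<n$ and admissible $(\xi,\zeta)$, apply \eqref{CS} to the bounds $|\xi_i|\leq|\xi_n|+\sum_{j=2}^n|\xi_j-\xi_{j-1}|$ and $|\zeta_i|\leq c|\xi_n|+c|\xi_1-\xi_n|+\sum_{j=2}^i|\zeta_j-\zeta_{j-1}|$. This gives
$$\xi_i^2\leq\left(\frac1\sigma+\frac n{1-\gamma}\right)Q_\rP,\qquad\zeta_i^2\leq\left(\frac{c^2}\sigma+c^2+\frac n\tau\right)Q_\rP.$$
Conversely, the following three pairs, each with $\zeta_n=0$, are admissible.
\begin{itemize}
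\item If $\xi_i=1$ and $\zeta_i=c$ for $i<n$, and $\xi_n=1/(1+\sigma)$, then $W/Q_\rP\geq\frac12(n-1)(1+c^2)(1+1/\sigma)$.
\item If $\xi_i=\sin\frac{\pi(i-1)}{n-1}$ and $\zeta=0$, then $W/Q_\rP\geq(n-1)^2/(\pi^2(1-\gamma))$.
\item If $\xi=0$ and $\zeta_i=i-1$ for $i<n$, then $W/Q_\rP\geq(n-2)^2/(3\tau)$.
\end{itemize}
Hence $1/\Lambda_\rP\asymp n^2/(1-\gamma)+n^2/\tau+n(1+c^2)(1+1/\sigma)$. The same holds for $\Lambda_\rD$ with $(\alpha,\beta)$ in place of $(1/\tau,1/\sigma)$. Now apply Theorem~\ref{thm:rate}.
\end{proof}

In particular, the true dependence on $\alpha$ and $1/\tau$ is linear, whereas the estimate obtained from \cite[Lemmas~3.3 and~3.4]{ST} is quadratic in these constants.

\section{A Characterization of Linear Convergence}\label{s:class}
We now identify the classes on which \eqref{T} converges linearly. The first step is to compare $\Lambda$ with the quantities in \eqref{kappa}.

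\begin{lemma}\label{lem:explicit}
Let $\omega:=(n-1)/(1-\gamma)$. Then
\begin{equation}\label{explicit}
\frac1{\Lambda_\rP}\leq(n-1)\left(\omega+\min\left\{\frac1\mu,\frac{K+1/2}{c_\rP^2}\right\}+(1+\omega\mu)L_\rD+\frac12\right).
\end{equation}
Moreover, $\Lambda>0$ if and only if $\kappa<\infty$.
\end{lemma}
\begin{proof}
Let $(\xi,\zeta)$ be admissible in \eqref{Lambda}, and let $i<n$. Put $m:=\min_{j\geq2}|\xi_j|$ and $V:=\sum_{j=2}^n|\xi_j-\xi_{j-1}|$, so that $\mu m^2+V^2/\omega\leq Q_\rP(\xi,0)$. The triangle inequality gives the estimates on the left below, and \eqref{CS} turns them into those on the right:
\begin{align*}
|\xi_i|&\leq m+V,&\xi_i^2&\leq(1/\mu+\omega)Q_\rP,\\
|\zeta_i|&\leq\textstyle\sum_{j>i}|\zeta_j-\zeta_{j-1}|+|\zeta_n|,&\zeta_i^2&\leq(K_{i+1}+\dots+K_n+1/2)Q_\rP(0,\zeta),\\
|\xi_i|&\leq|\zeta_1|/c_\rP+V,&\xi_i^2&\leq\bigl((K+1/2)/c_\rP^2+\omega\bigr)Q_\rP,\\
|\zeta_i|&\leq c(m+V)+\textstyle\sum_{j=2}^i|\zeta_j-\zeta_{j-1}|,&\zeta_i^2&\leq(1+\omega\mu)(K_1+\dots+K_i)Q_\rP.
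\end{align*}
One of the sums $K_1+\dots+K_i$ and $K_{i+1}+\dots+K_n$ omits a largest term, and so is at most $L_\rD$. Summing over $i$ proves \eqref{explicit}. In particular, $\Lambda_\rP>0$ if $\mu_\rP>0$ and $L_\rD<\infty$.

If instead $\mu_\rP=0$ or $L_\rD=\infty$, then one of the following cases occurs, and the pair indicated is admissible with $Q_\rP=0$.
\begin{itemize}
\item $\mu=c_\rP=0$. Take $\xi=(1,\dots,1)$ and $\zeta=0$.
\item $\mu=0$ and $K_j=\infty$ for some $j\geq2$. Take $\xi=(1,\dots,1)$, and $\zeta_i=c$ for $i<j$ and $\zeta_i=0$ otherwise.
\item $K_j=K_l=\infty$ for some $2\leq j<l$. Take $\xi=0$, and $\zeta_i=1$ for $j\leq i<l$ and $\zeta_i=0$ otherwise.
\end{itemize}
By symmetry, $\Lambda_\rD>0$ if and only if $\mu_\rD>0$ and $L_\rP<\infty$. The last claim follows.
\end{proof}

An operator which is not a contraction may still generate linearly convergent sequences. In fact, the problems in Lemma~\ref{lem:lower} always do. The next lemma perturbs them to remove this possibility.

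\begin{lemma}\label{lem:slow}
Suppose $\kappa=\infty$. Then there are a problem in $\CC$, with $\dim\HH\leq3$ and a unique solution, and a starting point for which neither $(\z^k)$ nor $(\x^k)$ converges $R$-linearly.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:explicit} and symmetry, we may assume $\Lambda_\rP=0$. Let $T_0$ be the linear operator from Lemma~\ref{lem:lower}. It preserves the norm of some nonzero vector, and \eqref{id2} shows that $\|T_0\z\|=\|\z\|$ implies $T_0\z=\z$. Thus $F:=\Fix T_0\neq\{0\}$. Since $T_0$ is linear and nonexpansive, $F^\perp$ is invariant under $T_0$. By compactness, the restriction of $T_0$ to $F^\perp$ has norm $\theta<1$.

Let $\varphi(t):=\int_0^t(w-\arctan w)\,dw$, so that $\varphi''(t)=t^2/(1+t^2)$. Whenever $\mu_i=0$, replace $f_i$ by the sum of $\min\{1,L_i\}\varphi$ over the coordinates. Whenever $K_i=\infty$, replace $h_i$ by $\frac{\nu_i}2v^2+|v|^{3/2}$. The new problem lies in $\CC$, and all its functions are strictly convex, differentiable and minimized at $0$. Hence $0$ is its only solution, and $\Fix T=\{0\}$ by \eqref{relations}. By Proposition~\ref{prop:MT}, $\|\z^k\|$ decreases to $0$.

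The new proximal operators are differentiable at $0$, with derivatives $\Id$ and $0$, respectively. These derivatives are the old proximal operators. Thus $T(\z)=T_0\z+o(\|\z\|)$ as $\z\to0$. Choose a ball about $0$ on which $\|T(\z)-T_0\z\|\leq\epsilon\|\z\|$, where $\epsilon:=(1-\theta)/4$. Write $\z=\z_F+\z_\perp\in F\oplus F^\perp$. If $\z$ lies in this ball and $\|\z_\perp\|\leq\|\z_F\|$, then
$$\|T(\z)_\perp\|\leq(\theta+2\epsilon)\|\z_F\|=(1-2\epsilon)\|\z_F\|\leq\|T(\z)_F\|.$$
Starting from a nonzero point of $F$ in the ball, we therefore have $\z^k_F\neq0$ and $\|\z^k\|\leq2\|\z_F^k\|$ for all $k$. It follows that $\z_F^{k+1}=\z_F^k+o(\|\z_F^k\|)$, and so $\|\z^k\|^{1/k}\to1$. Finally, $\x^k\to0$ and $z_i^k=\gamma\sum_{j\geq k}(x_i^j-x_{i+1}^j)$, so $R$-linear convergence of $(\x^k)$ would imply that of $(\z^k)$.
\end{proof}

\begin{theorem}\label{thm:class}
Let $n\geq2$ and $\gamma\in(0,1)$, and let $\CC$ be as in Assumption~\ref{ass}. The following are equivalent.
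\begin{enumerate}[(i)]
\item $\kappa<\infty$.
\item At most one of $L_2,\dots,L_n$ is infinite, at most one of $K_2,\dots,K_n$ is infinite, $\mu_\rP>0$ and $\mu_\rD>0$.
\item $r<1$.
\item Every problem in $\CC$ has a unique solution, and $(\x^k)$ converges $R$-linearly from every starting point.
\item For every problem in $\CC$ with $\dim\HH\leq3$ and a unique solution, $(\x^k)$ converges $R$-linearly from every starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is immediate from \eqref{kappa}. Under (ii), either $\nu>0$ and so $L_1<\infty$, or else $\mu_\rD>0$ forces $L<\infty$. In both cases $L_\rP<\infty$. By symmetry $L_\rD<\infty$, which gives (i). Next, (i)$\Rightarrow$(iii) follows from Theorem~\ref{thm:rate} and Lemma~\ref{lem:explicit}. The Banach fixed-point theorem, Proposition~\ref{prop:MT} and Lipschitz continuity of $\z\mapsto\x$ give (iii)$\Rightarrow$(iv). Clearly (iv)$\Rightarrow$(v), and (v)$\Rightarrow$(i) is Lemma~\ref{lem:slow}.
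\end{proof}

\begin{remark}
Without a lower bound on $C$ or $C^*$, condition (ii) says that some $f_i$ is strongly convex, some $g_i$ is smooth, all but at most one of the $f_i$ are smooth, and all but at most one of the $g_i$ are strongly convex. Thus no single smoothness or strong convexity hypothesis can be deleted from Example~\ref{ex:ST}, although the four distinguished indices need not coincide. With such lower bounds, the operator $\sum_iA_i$ need not be strongly monotone. For instance, if $\mu=\nu=0$, $L,K<\infty$ and $c_\rP=c_\rD>0$, then $\kappa=\max\{1,LK/c_\rP^2\}$, which does not depend on $\|C\|$.
\end{remark}

\section{A Lower Bound for Proximal Methods and its Attainment}\label{s:opt}
In this section we allow the algorithm to change. A \emph{deterministic proximal method} is given the spaces, the constants and the operator $C$. In round $k=1,2,\dots$ it requests finitely many values of $\prox_{tf_i}$ and $\prox_{tg_i}$, where the indices, the points and the parameters $t>0$ are arbitrary functions of the answers from earlier rounds. It then outputs a point $x^k=(u^k,v^k)\in\HH$. There is no restriction on memory or on computations with $C$. By the Moreau decomposition, $\prox_{th_i}$ is also available. One iteration of \eqref{T} takes $n-1$ rounds.

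The hard problem below uses Nesterov's tridiagonal quadratic \cite[Section~2.1]{Nes}, divided into its odd and even links as in \cite{AS,WS}. We arrange that one of the two parts is known in advance, which allows it to contain $C$ and the infimal convolution.

\begin{lemma}\label{lem:hard}
Suppose that $\mu_i,L_i,\nu_i,K_i\in(0,\infty)$ for all $i\geq2$ and that $\kappa>2$. For every deterministic proximal method, there are a problem in $\CC$ with solution $x^*$ and a constant $\delta>0$ such that
$$\|x^k-x^*\|\geq\delta\left(1-\frac2{1+\sqrt{\kappa-1}}\right)^{2k}\qquad\forall k\geq1.$$
\end{lemma}
\begin{proof}
By symmetry, assume $\kappa=L_\rP/\mu_\rP$. Set $\mu_1:=c_\rP^2/K\leq L_1$, so that $\mu_\rP=\sum_{i=1}^n\mu_i$. Sort $L_1,\dots,L_n$ in decreasing order and assign the indices alternately to two sets. Over each set the $L_i$ sum to at least $L_\rP/2$. Call the sets $I$ and $J$, where $1\in I$. Then $\ell_I:=\sum_{i\in I}(L_i-\mu_i)$ and $\ell_J:=\sum_{i\in J}(L_i-\mu_i)$ are both at least $(\kappa-2)\mu_\rP/2$.

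\emph{The problem.} Let $\HH_1:=\ell^2$, and fix an orthogonal projector $\Pi$ with infinite-dimensional range and kernel. Let $\HH_2:=\HH_1$ if $c_\rP>0$, and $\HH_2:=\ran\Pi$ otherwise. Set
$$C:=c\Pi+c_\rP(\Id-\Pi),\qquad h_i(v):=\frac{\nu_i}2\|\Pi v\|^2+\frac{K_i}2\|v-\Pi v\|^2.$$
Let $(\phi_j)_{j\geq1}$ in $\ran\Pi$ and $(\psi_j)_{j\geq1}$ in $\ker\Pi$ be orthonormal sequences, to be chosen later. Put $e_{2j-1}:=(\psi_j-\phi_j)/\sqrt2$ and $e_{2j}:=(\psi_j+\phi_j)/\sqrt2$. Let $\Pi'$ be the orthogonal projector onto the closed span of $\{e_{2j}-e_{2j+1}:j\geq1\}$. For $i\geq2$, define
$$f_i(u):=\frac{\mu_i}2\|u\|^2+\frac{L_i-\mu_i}2\|\Pi_iu\|^2,\qquad\Pi_i:=\begin{cases}\Pi&i\in I,\\ \Pi'&i\in J,\end{cases}$$
and subtract from $f_n$ a linear term $\langle w,u\rangle$, with $w$ a multiple of $e_1$. This problem lies in $\CC$. The second component of \eqref{inclusion} determines $v$ and gives $C^*v=\mu_1u+(L_1-\mu_1)\Pi u$. The first component then reads
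\begin{equation}\label{chain}
(\mu_\rP\Id+\ell_I\Pi+\ell_J\Pi')u=w.
\end{equation}

\emph{The solution.} Let $d_j:=\ell_I/2$ for odd $j$ and $d_j:=\ell_J/2$ for even $j$. The closed span of the $e_j$ is invariant under $\Pi$ and $\Pi'$, and on it $\ell_I\Pi+\ell_J\Pi'$ has the quadratic form $\sum_{j\geq1}d_j\langle u,e_j-e_{j+1}\rangle^2$. Put $B_j:=2+\mu_\rP/d_j$, define $\theta\in(0,1)$ by $\theta+1/\theta=\sqrt{B_1B_2}$, and let $S_j:=\theta^j/\sqrt{B_j}$ for $j\geq0$. Then $S_{j-1}+S_{j+1}=B_jS_j$. The numbers $u_j^*:=S_{j-1}-S_j$ therefore satisfy
$$d_j(u_j^*-u_{j+1}^*)=\mu_\rP S_j\qquad(j\geq1).$$
It follows that $u^*:=\sum_{j\geq1}u_j^*e_j$ solves \eqref{chain} for $w:=\mu_\rP S_0e_1$. Note that $u^*\neq0$ and $u^*_{j+2}=\theta^2u_j^*$. Since $\theta+1/\theta\leq2+4/(\kappa-2)$, we have $\theta\geq1-2/(1+\sqrt{\kappa-1})$.

\emph{The choice of vectors.} Fix $\phi_1$ and $\psi_1$ in advance. Then $C$, $w$ and all the $h_i$ are fixed. Since $\Pi'$ is a projector and $\Pi'w=0$, any proximal value of an $f_i$ at $p$ is determined by $p$ and
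$$\Pi'p=\frac12\sum_{j\geq1}\langle p,e_{2j}-e_{2j+1}\rangle(e_{2j}-e_{2j+1}).$$
Once the requests of round $k$ are made, choose $\phi_{k+1}$ and $\psi_{k+1}$ orthogonal to the earlier $\phi_j$ and $\psi_j$, to all points of $\HH_1$ requested so far, and to $u^1,\dots,u^{k-1}$. For a point $p$ requested in round $k$, all terms with $j>k$ in the last sum then vanish, whatever later choices are made. The remaining terms involve only $e_2,\dots,e_{2k+1}$, which are already chosen. So the round can be answered, and the answers are correct for the final problem. By construction, $u^k\perp e_j$ for $j>2k+2$. Hence $\|u^k-u^*\|\geq\theta^{2k+2}\|u^*\|$.
\end{proof}

To show that this order is attained for all $n$, we use the Douglas--Rachford method \cite{LM} in a product space with suitable weights. Suppose $\kappa<\infty$ and let $R:=\sqrt\kappa$. Choose $j\in\{1,\dots,n\}$ for which $K_j$ is largest, and for $2\leq i\leq n$ set
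$$\eta_i:=\begin{cases}\nu_i+K_i/R&i\neq j,\\ \nu+L_\rD/R&i=j.\end{cases}$$
Define $\rho_2,\dots,\rho_n$ symmetrically from $\mu_i$, $L_i$ and $L_\rP$. Until the end of the next proof, sums run over $2\leq i\leq n$. Let $\rho:=\sum\rho_i$ and $\eta:=\sum\eta_i$. One iteration takes one round, and maps $\z=(p_i,q_i)_{i=2}^n$ to $\z^+=(p_i^+,q_i^+)_{i=2}^n$ by
\begin{equation}\label{DR}
\left\{\begin{aligned}
&u_i=\prox_{f_i/\rho_i}(p_i),&&v_i=\prox_{h_i/\eta_i}(q_i),\\
&\rho\bar u+C^*\bar v=\textstyle\sum\rho_i(2u_i-p_i),\qquad&&\eta\bar v-C\bar u=\textstyle\sum\eta_i(2v_i-q_i),\\
&p_i^+=p_i+\bar u-u_i,&&q_i^+=q_i+\bar v-v_i.
\end{aligned}\right.
\end{equation}
The output is the unique solution $(\bar u,\bar v)$ of the linear system in the second line. At a fixed point, it solves \eqref{inclusion}.

\begin{lemma}\label{lem:DR}
Suppose $\kappa<\infty$. For every problem in $\CC$, the map \eqref{DR} is a contraction with factor $1-1/(306R)$ in the norm given by $\|\z\|_*^2:=\sum(\rho_i\|p_i\|^2+\eta_i\|q_i\|^2)$.
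\end{lemma}
\begin{proof}
We have $\eta\leq2(\nu+L_\rD/R)\leq4\min\{K,R\mu_\rD\}$. By symmetry, $\rho\leq4R\mu_\rP$. Also $\rho_i\geq\mu_i$.

Let $a_i:=\rho_i(p_i-u_i)\in\partial f_i(u_i)$ and $b_i:=\eta_i(q_i-v_i)\in\partial h_i(v_i)$. From now on, each vector denotes the difference of its values at two inputs. By \eqref{DR}, $p_i^+=\bar u+a_i/\rho_i$, $q_i^+=\bar v+b_i/\eta_i$ and
\begin{equation}\label{balance}
C^*\bar v=\sum\bigl(\rho_i(u_i-\bar u)-a_i\bigr),\qquad C\bar u=\sum\bigl(\eta_i(\bar v-v_i)+b_i\bigr).
\end{equation}
These identities give $\langle\z^+,\z-\z^+\rangle_*=\sum(\langle u_i,a_i\rangle+\langle v_i,b_i\rangle)$. So, by Proposition~\ref{prop:F},
$$E:=\|\z\|_*^2-\|\z^+\|_*^2\geq\sum\left(\rho_i\|u_i-\bar u\|^2+\mu_i\|u_i\|^2+\eta_i\|v_i-\bar v\|^2+\|b_i\|^2/K_i\right).$$
Since $\rho_i\geq\mu_i$, this gives $\mu\|\bar u\|^2\leq2E$. If $K<\infty$, then \eqref{balance} and \eqref{CS} give $c_\rP^2\|\bar u\|^2\leq(K+\eta)E\leq5KE$. Hence $\mu_\rP\|\bar u\|^2\leq7E$, and so $\rho\|\bar u\|^2\leq28RE$.

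Next, $\sum_{i\neq j}\|b_i\|^2/\eta_i\leq RE$. If $j\geq2$, then $K_1\leq L_\rD<\infty$ and $\|C\bar u\|^2\leq2K_1E$. Solving \eqref{balance} for $b_j$ and using $\eta\leq2\eta_j$ and $L_\rD\leq R\eta_j$, we get
$$\|b_j\|^2\leq\left(\sqrt{2K_1}+\sqrt{L_\rD-K_1+\eta}\right)^2E\leq3(L_\rD+\eta)E\leq9R\eta_jE.$$
Altogether, $\rho\|\bar u\|^2+\sum\|b_i\|^2/\eta_i\leq38RE$. By symmetry, the same bound holds for $\eta\|\bar v\|^2+\sum\|a_i\|^2/\rho_i$. Thus $\|\z^+\|_*^2\leq152RE$, which implies $\|\z^+\|_*^2\leq(1-1/(153R))\|\z\|_*^2$. Taking square roots gives the claim.
\end{proof}

Finally, we introduce stepsizes $t_1,t_2>0$ into \eqref{T} by applying it to the \emph{rescaled problem} with data $f_i(\sqrt{t_1}\,\cdot)$, $h_i(\sqrt{t_2}\,\cdot)$ and $\sqrt{t_1t_2}\,C$. Its solution is $(u^*/\sqrt{t_1},v^*/\sqrt{t_2})$. Rescaling multiplies $\mu_i,L_i,\mu_\rP,L_\rP$ by $t_1$ and $\nu_i,K_i,\mu_\rD,L_\rD$ by $t_2$, so it does not change $\kappa$.

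\begin{theorem}\label{thm:opt}
Let $n\geq2$, and let $\CC$ be as in Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item For every deterministic proximal method, there is a problem in $\CC$, on infinite-dimensional separable spaces and with a unique solution $x^*$, such that
$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\geq1-\frac4{\sqrt\kappa}.$$
In particular, if $\kappa=\infty$, the method does not converge $R$-linearly to $x^*$.
\item If $\kappa<\infty$, the outputs of \eqref{DR} satisfy $\limsup_k\|x^k-x^*\|^{1/k}\leq1-1/(306\sqrt\kappa)$ for every problem in $\CC$.
\item If $\kappa<\infty$ and $\gamma\in(0,1)$, then after rescaling with
\begin{equation}\label{steps}
t_1:=\max\left\{\frac1{\sqrt\kappa\,\mu_\rP},\frac1L\right\},\qquad t_2:=\max\left\{\frac1{\sqrt\kappa\,\mu_\rD},\frac1K\right\},
\end{equation}
the algorithm \eqref{T} satisfies $r^2\leq1-\gamma(1-\gamma)/(39(n-1)^2\sqrt\kappa)$.
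\end{enumerate}
\end{theorem}
\begin{proof}
(i): We may assume $\kappa>16$. For small $\epsilon>0$, replace each zero among the $\mu_i,\nu_i$ by $\epsilon$ and each infinite value among the $L_i,K_i$ $(i\geq2)$ by $1/\epsilon$. This defines a subclass of $\CC$ whose condition number $\kappa_\epsilon$ is finite and tends to $\kappa$ as $\epsilon\to0$. If $\kappa<\infty$, choose $\epsilon$ with $1+\sqrt{\kappa_\epsilon-1}\geq\sqrt\kappa$. Lemma~\ref{lem:hard} then gives the lower bound $(1-2/\sqrt\kappa)^2\geq1-4/\sqrt\kappa$.

If $\kappa=\infty$, take the Hilbert direct sum of the problems of Lemma~\ref{lem:hard} along a sequence $\epsilon_m\to0$. Multiply the vector $w$ in block $m$ by a positive number so small that $w$, the solution, and the gradients of all $f_i$ and $h_i$ at the solution have norm at most $2^{-m}$. These norms do not depend on the choice of the orthonormal sequences. Each summed function is a nonnegative lsc quadratic form plus a continuous linear term, and the summed problem lies in $\CC$. Its proximal operators act blockwise, and the block solutions form its unique solution. In each round, choose the new vectors in every block as in Lemma~\ref{lem:hard}, using the components of the requests and outputs in that block. The bound of that lemma then holds in every block. Since $\kappa_{\epsilon_m}\to\infty$, the limit inferior is at least $1$.

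(ii): This follows from Lemma~\ref{lem:DR}, as the output of \eqref{DR} is a Lipschitz function of $\z$.

(iii): With $R=\sqrt\kappa$, the rescaled constants satisfy $\mu\leq1$, $K\geq1$, $\mu_\rP\geq1/R$ and $L_\rD\leq R$. The minimum in \eqref{explicit} is therefore at most $3/\mu_\rP\leq3R$. As $\omega,R\geq1$,
$$\frac1{\Lambda_\rP}\leq(n-1)\left(\omega+3R+(1+\omega)R+\frac12\right)\leq\frac{13}2(n-1)\omega R.$$
The same bound holds for $\Lambda_\rD$ by symmetry, and Theorem~\ref{thm:rate} gives the result.
\end{proof}

\begin{remark}
Some dependence on $n$ in (iii) is unavoidable. In Corollary~\ref{cor:ST}, we have $\mu_\rP=\sigma$, $\mu_\rD=1/\beta$, $L_\rP=(n-2)\alpha+c^2\beta$ and $L_\rD=(n-2)/\tau+c^2/\sigma$. After rescaling, \eqref{STrate} becomes
$$\frac\gamma{1-r^2}\asymp n\left(\frac n{1-\gamma}+t_1L_\rP+\frac1{t_1\mu_\rP}+t_2L_\rD+\frac1{t_2\mu_\rD}+t_1t_2c^2\right).$$
The infimum of $1/(1-r^2)$ over $\gamma,t_1,t_2$ is thus of order $n^2+n\sqrt\kappa$. The lower estimate is the arithmetic-geometric mean inequality. The upper estimate follows from $\gamma=1/2$ and \eqref{steps}, for which $t_1t_2c^2\leq1$.
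\end{remark}

\section{Example: Image Denoising}\label{s:image}
The denoising model in \cite[Section~5]{ST} is the case $n=3$ of \eqref{primal} in which $C$ is the discrete gradient, so that $\|C\|^2\leq8$, and
$$f_2=\frac12\|\cdot-b\|^2,\qquad f_3=\frac{\lambda_1}2\|\cdot\|^2,\qquad g_2=\lambda_2\|\cdot\|_{\rm iso}+\frac{\lambda_3}2\|\cdot\|^2,\qquad g_3=\frac{\lambda_4}2\|\cdot\|^2.$$
Here $b$ is the noisy image and $\|Cu\|_{\rm iso}$ is the isotropic total variation of $u$. To fit Example~\ref{ex:ST}, all four parameters are taken to be positive in \cite{ST}.

Suppose only that $\lambda_1,\lambda_3\geq0$ and $\lambda_2,\lambda_4>0$. Assumption~\ref{ass} holds with $c^2=8$, $c_\rP=c_\rD=0$ and
$$(\mu_2,L_2)=(1,1),\quad(\mu_3,L_3)=(\lambda_1,1+\lambda_1),\quad(\nu_2,K_2)=(0,\infty),\quad\nu_3=K_3=1/\lambda_4.$$
Then $L_\rP/\mu_\rP\leq2$ and $L_\rD/\mu_\rD\leq1+8\lambda_4$. By Theorem~\ref{thm:class}, the algorithm converges linearly even when $\lambda_1=\lambda_3=0$, so these two regularizers can be removed. By Theorem~\ref{thm:opt}(iii), with $\gamma=1/2$ and the stepsizes \eqref{steps}, it halves the distance to the fixed point every $O(\sqrt{1+\lambda_4})$ iterations. This bound is independent of $\lambda_1,\lambda_2,\lambda_3$, of the image and of its size.

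\section{Conclusions}\label{s:conc}
Among hypotheses expressed through smoothness, strong convexity and singular value bounds, the linear convergence result of Simi and Tam for their primal-dual algorithm extends exactly to the classes with $\kappa<\infty$. In infinite dimensions, no deterministic proximal method extends it further. On those classes we determined $1-r^2$ to within a factor of $12$. We also showed that, for fixed $n$, two stepsizes suffice to give the algorithm the optimal dependence on $\kappa$.

Theorem~\ref{thm:rate} concerns the Lipschitz constant of one iteration. The worst-case asymptotic rate of \eqref{T} for given stepsizes may be better, and we have not determined it. The exact value of $r$ also remains open, and our lower bound does not address randomized methods.

\begin{thebibliography}{99}
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{Advances in Neural Information Processing Systems}, 2015.
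\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{CSR} L.~Condat, A.~Sadiev and P.~Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.
\bibitem{DY} D.~Davis and W.~Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.}, 42:783--805, 2017.
\bibitem{DBGLD} C.~Dirren, M.~Bianchi, P.~D. Grontas, J.~Lygeros and F.~D\"orfler. Contractivity and linear convergence in bilinear saddle-point problems: an operator-theoretic approach. In \emph{AISTATS}, 2025.
\bibitem{Gis} P.~Giselsson. Tight global linear convergence rate bounds for Douglas--Rachford splitting. \emph{J. Fixed Point Theory Appl.}, 19:2241--2270, 2017.
\bibitem{JE} P.~R. Johnstone and J.~Eckstein. Convergence rates for projective splitting. \emph{SIAM J. Optim.}, 29:1931--1957, 2019.
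\bibitem{KB} D.~Kovalev and E.~Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv preprint, 2024.
\bibitem{KGR} D.~Kovalev, A.~Gasnikov and P.~Richt\'arik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.
\bibitem{MT} Y.~Malitsky and M.~K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.}, 201:231--262, 2023.
\bibitem{MV} W.~M. Moursi and L.~Vandenberghe. Douglas--Rachford splitting for the sum of a Lipschitz continuous and a strongly monotone operator. \emph{J. Optim. Theory Appl.}, 183:179--198, 2019.
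\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OV} D.~O'Connor and L.~Vandenberghe. Primal-dual decomposition by operator splitting and applications to image deblurring. \emph{SIAM J. Imaging Sci.}, 7:1724--1754, 2014.
\bibitem{RTBG} E.~K. Ryu, A.~B. Taylor, C.~Bergeling and P.~Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30:2251--2271, 2020.
\bibitem{SCR} A.~Sadiev, L.~Condat and P.~Richt\'arik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.
\bibitem{ST} F.~A. Simi and M.~K. Tam. Linear convergence of resolvent splitting with minimal lifting and its application to a primal-dual algorithm. arXiv:2412.12607, 2024.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.
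\bibitem{ZHZ} J.~Zhang, M.~Hong and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Math. Program.}, 194:901--935, 2022.
\end{thebibliography}

\end{document}
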